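\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\allowdisplaybreaks

\title{\bf An Incentive Characterization of Maximum Nash Welfare\\ on Generic Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For indivisible goods with additive utilities, maximum Nash welfare is known to be the only welfarist rule that guarantees envy-freeness up to one good (EF1).
We replace welfarism by the requirement that the rule can be made truthful by scaling each agent's utility with a positive discount that depends on the reports.
The number of agents is fixed, the number of goods is unbounded, and goods that nobody values are ignored.
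We show that any EF1 rule that meets this requirement and gives each valued good to an agent who values it must maximize Nash welfare on every generic profile in which all agents can receive positive utility.
\end{abstract}

\section{Introduction} \label{sec:intro}

A rule for dividing indivisible goods is easiest to defend when it is the only one with the properties we ask for.
The leading candidate for such a defense is the \emph{maximum Nash welfare (MNW)} rule, which maximizes the product of the agents' utilities.
Under additive utilities, its allocations are Pareto optimal and \emph{envy-free up to one good (EF1)} \citep{CaragiannisKuMo19}.

\citet{Suksompong23} proved that no other additive welfarist rule guarantees EF1, and \citet{YuenSu23} extended this to all rules that maximize a continuous and strictly increasing function of the utilities.
\citet{CelineSuTe26} then showed that EF1 can be weakened to \emph{envy-freeness up to $k$ goods (EF$k$)}.
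These results take for granted that the rule maximizes a welfare function.
Among arbitrary rules, \citet{BrandlSuTe26} characterized MNW for binary utilities, and pointed out the difficulty of doing so for general additive utilities.
One of their axioms is strategyproofness, which MNW fails on the larger domain.
In fact, already for two agents, no strategyproof rule that allocates all goods is EF1 \citep{AmanatidisBiCh17}.

MNW does retain an incentive property.
It becomes truthful if each agent's utility is multiplied by a suitable \emph{discount}, for instance by delivering her bundle only with some probability, or after a delay.
This is the idea behind the partial allocation mechanism of \citet{ColeGkGo13} and the percentage fees of \citet{DobzinskiOrVo24}.
Can any other fair rule be made truthful in this way?
For unrestricted positive utilities over an abstract set of outcomes, \citet{DobzinskiOrVo24} deduced from the theorem of \citet{Roberts79} that only weighted variants of MNW can.
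That argument is unavailable in fair division, where utilities are additive and each agent cares only about her own bundle.
Results in the style of Roberts' theorem for such private-good domains typically restrict how one agent's report may affect the others, through independence of irrelevant alternatives \citep{LaviMuNi03} or non-bossiness \citep{NathSe15}.

In this paper, we answer the question without any such restriction.
We fix the number of agents, allow any finite number of goods, and consider rules that ignore worthless goods and give every other good to someone who values it.
If such a rule is EF$k$ for some fixed $k$ and can be made truthful by discounts, then it chooses the MNW allocation on every generic profile in which all agents can receive positive utility.
Here, genericity excludes a set of measure zero on which certain products of utilities are tied.
On the same profiles, the discounts must be those of \citet{ColeGkGo13}, up to a factor that the agent cannot influence.
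We assume neither welfarism nor Pareto optimality, and no form of continuity, anonymity, or scale invariance.

\section{Preliminaries} \label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of agents, where $n\ge2$, and let $G$ be a countably infinite set of potential goods.
A \emph{utility function} is a map $v:G\to\mathbb{R}_{\ge0}$ with finite support, extended additively to sets of goods.
A \emph{bundle} is a finite set of goods, and an \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint bundles.
A \emph{profile} is a tuple $u=(u_1,\dots,u_n)$ of utility functions for which some allocation gives every agent positive utility.
A \emph{rule} $\varphi$ assigns an allocation $\varphi(u)$ to each profile.\footnote{Thus a rule handles any finite number of goods, and its choice does not depend on which worthless goods happen to be present. We impose nothing on instances in which some agent must receive zero utility.}

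An agent \emph{values} a good if her utility for it is positive, and she \emph{withdraws} from the good by changing this utility to zero.
A good is \emph{private} to an agent if she alone values it, and \emph{contested} if at least two agents value it.
An allocation is \emph{non-wasteful} if every good that is valued goes to an agent who values it, and no other good is allocated.
Every Pareto optimal allocation is non-wasteful once worthless goods are removed.
An allocation $A$ is \emph{EF$k$} if for all $i,j\in N$, there is a set $S$ of at most $k$ goods with $u_i(A_i)\ge u_i(A_j\setminus S)$.
A rule is non-wasteful or EF$k$ if all of its allocations are.
An \emph{MNW allocation} is a non-wasteful allocation that maximizes $\prod_{i}u_i(A_i)$.

A system of \emph{discounts} specifies a number $\delta_i(u)\in(0,1]$ for each agent $i$ and profile $u$.
The pair $(\varphi,\delta)$ is \emph{truthful} if
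\[
\delta_i(u)\,u_i(\varphi_i(u))\ \ge\ \delta_i(u')\,u_i(\varphi_i(u'))
\]
whenever the profiles $u$ and $u'$ differ only in the utility function of agent $i$.
For a bundle $X$, let $M_i(X)$ be the largest product of utilities that the agents other than $i$ can obtain from the goods outside $X$, and let
\[
w_i^*(X):=M_i(X)/M_i(\emptyset).
\]
This number depends only on $X$ and $u_{-i}$.

A profile $u$ is \emph{generic} if the products $\prod_i u_i(S_i)$, taken over all tuples of nonempty sets $S_i\subseteq\supp(u_i)$, are pairwise distinct.
A generic profile has a unique MNW allocation, which we denote by $B(u)$.
Withdrawals preserve genericity.
If we keep some of the positive values in a generic profile and choose finitely many others afresh, then the products are distinct polynomials in the new values.
Hence almost every choice is generic, and with only one new value, all but finitely many choices are.
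Whenever we perturb or extend a generic profile, we choose the values so that it remains generic.
The words ``open'', ``near'', and ``almost all'' refer to utility functions with a fixed support.

\section{The Result} \label{sec:result}

We begin with two lemmas, in both of which $\varphi$ is non-wasteful and $(\varphi,\delta)$ is truthful.
The first is a version of the standard taxation principle, with the added feature that private goods are free.

\begin{lemma} \label{lem:menu}
Fix an agent $i$ and the part $u_{-i}$ of a profile, and let $T$ be the set of goods valued by the other agents.
There exist $\lambda\in(0,1]$ and a function $w$ from bundles to $[0,1]$, non-increasing under inclusion, with $w(\emptyset)=1$ and $w(X)=w(X\cap T)$ for all $X$, such that the following holds.
For every profile $u=(v,u_{-i})$, the bundle $X=\varphi_i(u)$ satisfies $w(X)>0$ and
\[
\delta_i(u)\,v(X)=\lambda\, w(X)\,v(X)=\lambda\, V(v),\qquad\text{where } V(v):=\max_Y w(Y)\,v(Y).
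\]
\end{lemma}

\begin{proof}
Write $\delta(v')$ and $X(v')$ for the discount and bundle of agent $i$ when she reports $v'$.
For every utility function $v$, let $U(v):=\sup_{v'}\delta(v')\,v(X(v'))$.
The function $U$ is Lipschitz, and by truthfulness, the supremum is attained at $v'=v$ whenever $(v,u_{-i})$ is a profile.
Let $P$ be a nonempty bundle disjoint from $T$.
By non-wastefulness,
\[
U(v)=\sup\big\{\delta(v')\,\big(v(P)+v(X(v')\cap T)\big)\ :\ \supp(v')\setminus T=P\big\}
\]
holds if $\supp(v)\setminus T=P$, and by continuity it holds if $\supp(v)\setminus T\subseteq P$.
Since $P$ can be arbitrarily large, moving all of the value $v(G\setminus T)$ onto any single good does not increase $U(v)$.
Moving it onto a good in $X(v')$ shows that $U(v)\ge\delta(v')\,(v(G\setminus T)+v(X(v')\cap T))$ whenever $X(v')\ne\emptyset$.

Let $\widehat w(Y)$ be the supremum of $\delta(v')$ over the reports $v'$ such that $X(v')$ is nonempty and contains $Y\cap T$, or $0$ if there is no such report.
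The last inequality and the definition of $U$ give $U(v)=\max_Y\widehat w(Y)\,v(Y)$.
The lemma follows by taking $\lambda:=\widehat w(\emptyset)$ and $w:=\widehat w/\lambda$.
\end{proof}

We call $w$ the agent's \emph{menu} and $\pi(X):=-\log w(X)\in[0,\infty]$ her \emph{price} for $X$; we write $\pi(g)$ and $\pi(fg)$ for the prices of $\{g\}$ and $\{f,g\}$.
A bundle $X\subseteq\supp(v)$ is \emph{optimal} for $v$ if $w(X)>0$ and $w(X)v(X)=V(v)$.
The agent always receives an optimal bundle.
With the other reports fixed, this has the following consequences.

\begin{enumerate}[label=(M\arabic*)]
\item If some optimal bundle contains $f$, then she receives $f$ after raising her value for it.
If some optimal bundle omits $f$, then she does not receive $f$ after lowering her value for it.
Both conclusions survive a sufficiently small further perturbation, including a small value for a new good.
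\item If she does not receive $g$ and then withdraws from $g$, each of the two bundles that she receives is optimal for both reports.
\item If $V$ is linear near $v$, then the only optimal bundle for $v$ is the set of goods with a positive coefficient.
\item Suppose that she receives $X$ for almost all reports in an open set $O$. Let $v\in O$ have value at least $p>0$ for private goods, and let $f\notin\supp(v)$.
If she adds to $v$ a sufficiently small value $x$ for $f$, then she receives $X$ or $X\cup\{f\}$.
The required bound on $x$ depends only on $v$, $O$, and $p$, and not on the menu.
\end{enumerate}

The first three statements are immediate from Lemma~\ref{lem:menu}.
For (M4), let $Y$ be the bundle that she receives, and choose $\theta>0$ such that changing any one positive value of $v$ by $\pm\theta$ keeps it in $O$.
We have $w(Y)v'(Y)\le V(v')=w(X)v'(X)$ for all $v'\in O$, and the two sides differ by at most $x$ at $v'=v$.
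Hence the coefficients of these two linear functions differ by at most $x/\theta$.
Since $w(X)$ and $w(Y)$ are both at least $p/(v(G)+x)$, we get $Y\setminus\{f\}=X$ for small $x$.

The \emph{stake} of an agent with utility function $v$ in a good $g$ is $\log\big(v(G)/v(G\setminus\{g\})\big)$.
If $g$ is her only contested good and she has a private good, then she receives $g$ when her stake exceeds $\pi(g)$, and does not when it is below $\pi(g)$.
A \emph{duel for $g$} between $i$ and $j$ is a profile in which only $i$ and $j$ value $g$, neither values another contested good, and both have a private good.
The agent who receives $g$ \emph{wins} the duel.
The next lemma is the only place where fairness is used.\footnote{Step~2 of its proof adapts the instance with many identical goods used by \citet{Suksompong23} and \citet{YuenSu23}. The comparison of two goods in Step~3 is in the spirit of the two-player characterizations with money by \citet{DobzinskiSu08} and \citet{ChristodoulouKoVi08}.}

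\begin{lemma} \label{lem:duel}
If $\varphi$ is EF$k$, then every duel with unequal stakes is won by the agent with the larger stake.
\end{lemma}

\begin{proof}
Fix the reports of all agents other than $i$ and $j$, and consider only goods that these agents do not value.
We list stakes with that of $i$ first.

\medskip\noindent\emph{Step 1: Thresholds.}
Suppose that $i$ wins some duel for $g$ with stakes $(x,y)$.
Then she wins every duel for $g$ with stakes $(x',y')$, where $x'>x$ and $y'<y$.
Indeed, first let $i$ switch to fresh private goods and a stake in $(x,x')$, then let $j$ switch to her report in the second duel, and finally let $i$ do so.
None of these changes alters the winner.

Let $F_g(y)\in[0,\infty]$ be the infimum of all $x$ such that $i$ wins some duel for $g$ with stakes $(x,y)$.
Then $F_g$ is non-decreasing, $i$ loses every duel with $x<F_g(y)$, and she wins every duel with $x>F_g(y+)$.
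In particular, if $j$'s stake is a continuity point $y$ of $F_g$, then $i$'s price for $g$ is $F_g(y)$.

\medskip\noindent\emph{Step 2: Small stakes.}
Let $r$ be large, and take any $2r$ goods.
Let $i$ and $j$ value each of them at $1$, and give each of the two agents a private good of value $1$.
By EF$k$, agent $i$ receives between $r-k$ and $r+k$ of the $2r$ goods; let $f$ be one of them.
Let $i$ withdraw from the goods that she does not receive and halve her private value.
Her bundle is now her only optimal one, so she keeps it.
Next, let $j$ withdraw from all goods of $i$ except $f$, and lower her value for $f$ to $1-1/r$.
By (M1) and (M2), agent $i$ wins the resulting duel for $f$, in which both stakes are $1/r+O(1/r^2)$.
The implied constant depends only on $k$.

Hence, for each large $r$ and all but finitely many $f$, agent $i$ wins such a duel for $f$, and by symmetry, so does $j$.
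Applying Step~1 with suitable $r=1/y\pm O(1)$, we obtain constants $D,y_0>0$ such that for every compact interval $I\subset(0,y_0)$, all but finitely many goods $f$ satisfy
\begin{align} \label{eq:small}
|F_f(y)-y|\le Dy^2\qquad\text{for all } y\in I.
\end{align}

\noindent\emph{Step 3: A functional equation.}
Let $f\ne g$, $F:=F_g$, and $H:=F_f$.
For $a,b>0$, define
\[
a':=\log\big(1+e^{-b}(e^a-1)\big)\quad\text{and}\quad b':=\log\big(1+e^{-a}(e^b-1)\big),
\]
so that $a-a'=b-b'$ and $e^{-a}b\le b'<b$.
Suppose that $a,a'$ are continuity points of $F$, that $b,b'$ are continuity points of $H$, and that $F(a')\le K$ and $0<H(b)<e^{-K-2}$ for some $K$.
We show that
\begin{align} \label{eq:functional}
F(a)-F(a')=H(b)-H(b').
\end{align}
Let $j$ value a private good at $1$, the good $g$ at $e^a-1$, and the good $f$ at $e^b-1$.
The prices of $i$ satisfy $\pi(g)=F(a')$ and $\pi(f)=H(b')$.
Let $i$ value $f$ at $s$, the good $g$ at $1-s$, and a private good at a sufficiently small amount.
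If $i$ receives $g$, then a withdrawal of $j$ from $g$ creates a duel for $f$ in which $j$ has stake $b$.
By (M1) and (M2) for $j$, agent $i$ therefore receives $f$ when her stake in $f$ exceeds $H(b)$, and does not when it is below $H(b)$.
Likewise, if $i$ receives $f$, then the threshold for her stake in $g$ is $F(a)$.

When her stake in $f$ is close to $H(b)$, we have $e^{-K}(1-s)>s$, so she does receive $g$.
It follows that $\pi(fg)=\pi(g)+H(b)$.
Let $z:=\pi(fg)-\pi(f)\in[0,K+1]$.
When her stake in $g$ is close to $z$, the value $s$ is close to $e^{-z}$.
Her stake in $f$ then exceeds both $\pi(f)$ and $\pi(fg)-\pi(g)$, so she does receive $f$.
It follows that $F(a)=z$, which is \eqref{eq:functional}.

\medskip\noindent\emph{Step 4: Solving the equation.}
Let $a_0$ be a continuity point of $F$ with $F(a_0)<\infty$, let $a^*>a_0$, and put $K:=F(a_0)+a^*+1$.
For small $\beta>0$, choose $f\neq g$ satisfying \eqref{eq:small} on $[e^{-a^*-1}\beta,\,2\beta]$.
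For $b\in[\beta,2\beta]$, let $a_r:=\log(1+e^{rb}(e^{a_0}-1))$, so that $a_r'=a_{r-1}$.
A monotone function has only countably many discontinuities, so we can choose $b$ such that every pair $(a_r,b)$ meets the continuity requirements of Step~3.
The sequence $(a_r)$ passes $a^*$ after $O(1/\beta)$ steps, each of length at most $2\beta$.
By \eqref{eq:small} and \eqref{eq:functional}, each step changes $F(a_r)-a_r$ by $O(\beta^2)$; inductively, this also maintains the bound $K$.
Letting $\beta\to0$ and using the monotonicity of $F$, we get $F(a^*)-a^*=F(a_0)-a_0$.

Thus $F(y)=y+c$ for all $y>0$, where $c\in[0,\infty]$.
The threshold function of $j$ has the same form.
If $c>0$, then $j$ wins every duel in which $i$'s stake is below $c$, so her threshold function vanishes on $(0,c)$, a contradiction.
Hence $c=0$.
\end{proof}

We can now state the characterization.

\begin{theorem} \label{thm:main}
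Fix $n\ge2$ and $k\ge1$, and consider profiles and rules as defined in Section~\ref{sec:prelim}.
\begin{enumerate}[label=(\alph*)]
\item If $\varphi$ always chooses an MNW allocation, then $\varphi$ is non-wasteful and EF$k$, and it is truthful with the discounts $\delta_i(u)=w_i^*(\varphi_i(u))$.
\item Conversely, let $\varphi$ be non-wasteful and EF$k$, and let $(\varphi,\delta)$ be truthful.
Then, for every generic profile $u$:
\begin{enumerate}[label=(\roman*)]
\item $\varphi(u)$ is the MNW allocation;
\item $\delta_i(u)=\lambda_i(u_{-i})\,w_i^*(\varphi_i(u))$ for each $i\in N$, where $\lambda_i(u_{-i})\in(0,1]$ does not depend on $u_i$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part (a) combines known results \citep{CaragiannisKuMo19,ColeGkGo13,DobzinskiOrVo24}; our contribution is part~(b).\footnote{None of its three hypotheses can be dropped. Maximizing a Nash product with unequal exponents violates only EF$k$, and allocating nothing violates only non-wastefulness. Without truthfulness, one may replace the MNW allocation at a single generic profile by another EF1 and Pareto optimal allocation.}
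By (ii), the discounts in (a) are the mildest possible, for all agents and all generic profiles at once.
We do not determine the rule on non-generic profiles, and the proof needs an unbounded supply of potential goods.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When the agent is clear, write $w^*$ for $w_i^*$, and let $V^*(v):=\max_X w^*(X)v(X)$.
The agent's bundle in any MNW allocation attains this maximum.
This gives the truthfulness in (a), and EF1 is the theorem of \citet{CaragiannisKuMo19}.

We prove (i) by induction on the \emph{level} of $u$, defined as $\sum_i|\supp(u_i)|-|\bigcup_i\supp(u_i)|$.
At level $0$, there is only one non-wasteful allocation.
Let $L\ge1$, and assume that (i) holds at all levels below $L$.

An agent is \emph{full} in an allocation if she receives every good that she values.
She is a \emph{leaf} if she values exactly one contested good.
In a generic profile $u$, a good is \emph{misplaced} if $\varphi(u)$ gives it to one agent, its \emph{holder}, while $B(u)$ gives it to another, its \emph{claimant}.
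We first show that errors can occur only at full bundles.

\begin{claim} \label{cl:full}
Let $u$ be generic of level at most $L$, and let $C\neq\emptyset$ be the set of contested goods valued by agent~$i$.
Define $V^-(v):=\max_{X\not\supseteq C}w^*(X)v(X)$.
For every report $v$ of $i$ whose contested goods lie in $C$,
\begin{align} \label{eq:faces}
\max_{X\not\supseteq C}w(X)v(X)=V^-(v),\qquad\text{so that}\qquad V(v)=\max\{V^-(v),\,w(C)v(G)\}.
\end{align}
If $i$ is full in neither $\varphi(u)$ nor $B(u)$, then $\varphi_i(u)=B_i(u)$.
Hence the holder of a misplaced good is full in $\varphi(u)$, and its claimant is full in $B(u)$.
\end{claim}

\begin{proof}
Fix a support that contains a private good and whose contested goods form a proper subset of $C$.
For almost all $v$ with this support, $(v,u_{-i})$ is generic of level below $L$, so $i$ receives her MNW bundle $X$, and $V(v)/V^*(v)=w(X)/w^*(X)$.
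The continuous function $V/V^*$ thus takes only finitely many values, and is therefore constant.
Letting the values of the contested goods tend to $0$ shows that the constant is $1$.
By continuity, $V(v)=V^*(v)$ whenever the contested goods of $v$ form a proper subset of $C$.
Applying this after withdrawing from each good of $C$ in turn gives \eqref{eq:faces}.

If $i$ is full in neither allocation, let $X:=\varphi_i(u)$.
Then $w(X)v(X)\le V^-(v)\le V^*(v)$ near $u_i$, with equality at $u_i$.
Near $u_i$, the function $V^*$ is a positive multiple of $v(B_i(u))$, so $X=B_i(u)$.
\end{proof}

The main difficulty is that a withdrawal by one agent may change the bundles of the others.
We control this effect by means of a new good of very small value: the point at which an agent starts to receive the new good reveals her current bundle.

Let $i$ and $j$ value a good $g$, let $i$ have a private good, and let $f$ be a good that nobody values.
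For a profile $z$, we write $\bar z$ for the profile in which $i$ withdraws from $g$, and $z^v$ for the profile in which $j$ reports $v$.
We write $z[\eps,x]$ for the profile in which $f$ gets value $\eps$ from $i$ and value $x$ from $j$, and $z[\eps]$ for $z[\eps,0]$.
If $z$ is generic, then so is $z[\eps]$ for all small $\eps>0$.
Moreover, for almost all small $(\eps,x)$, the allocation $B(z[\eps,x])$ extends $B(z)$, and
\begin{align} \label{eq:newgood}
B(z[\eps,x])\text{ gives $f$ to $j$}\quad\Longleftrightarrow\quad \frac{x}{z_j(B_j(z))}>\frac{\eps}{z_i(B_i(z))}.
\end{align}

\begin{claim} \label{cl:probe}
Let $O$ be a nonempty open set of reports of $j$ in which she has a private good.
Let $X\ni g$ and $\bar X$ be bundles such that, for each $\eps$ in a sequence tending to $0$ and almost all $v\in O$, agent $j$ receives $X$ at $u^v[\eps]$ and $\bar X$ at $\bar u^v[\eps]$.
Suppose that for one of the pairs $(z,Y)\in\{(u,X),(\bar u,\bar X)\}$, some $c>0$, and almost all $v\in O$, the following holds for almost all sufficiently small $\eps,x>0$:
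\begin{align} \label{eq:threshold}
j\text{ receives $f$ at } z^v[\eps,x]\quad\Longleftrightarrow\quad x>c\,\eps\,v(Y).
\end{align}
Then $X=\bar X$.
\end{claim}

\begin{proof}
By (M1), the event that $j$ receives $f$ is monotone in both $x$ and $\eps$.
Hence \eqref{eq:threshold} holds for all small $\eps,x>0$ with $x\ne c\eps v(Y)$.
Let $(z',Y')$ be the other pair, and take such $\eps$ and $x$ with $\eps$ in the sequence.
By (M4), agent $j$ keeps $X$ at $u^v[\eps,x]$ and $\bar X$ at $\bar u^v[\eps,x]$, possibly with $f$ added.
In particular, $i$ does not receive $g$.
By (M2), the bundle of $i$ at $(z')^v[\eps,x]$ is optimal for her at $z^v[\eps,x]$.
Changing $\eps$ slightly and applying (M1), we see that \eqref{eq:threshold}, with the same right-hand side, also determines who receives $f$ at $(z')^v[\eps,x]$.

Suppose that $Y\ne Y'$.
Both bundles are nonempty, so $v(Y)/v(Y')$ is not constant on $O$.
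Choose $v_1,v_2\in O$ satisfying the hypothesis, and numbers $r_1,r_2$, such that
\[
v_1(Y)/v_1(Y')<r_1<r_2<v_2(Y)/v_2(Y').
\]
Take a small $\eps$ in the sequence, and let $x_s:=c\,\eps\, r_s\,v_s(Y')$ for $s\in\{1,2\}$.
Then $j$ receives $Y'\cup\{f\}$ at $(z')^{v_1}[\eps,x_1]$ and $Y'$ at $(z')^{v_2}[\eps,x_2]$.
She faces the same menu in both profiles, so $x_1/v_1(Y')\ge x_2/v_2(Y')$.
This contradicts $r_1<r_2$.
\end{proof}

\begin{claim} \label{cl:holder}
Let $u$ be generic of level $L$, let $i$ and $j$ value $g$, and let $i$ have a private good.
Suppose that $j$ is full in $\varphi(u[\eps])$ for a sequence of values $\eps\to0$.
Then $j$ is full in $B(\bar u)$.
If $j$ is not a leaf, then she is also full in $B(u)$.
\end{claim}

\begin{proof}
Let $C$, $w^*$, and $V^-$ refer to agent $j$ at $u$.
If $V^-(u_j)=0$, then $j$ is full in every non-wasteful allocation with a positive product, and we are done.
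So assume that $V^-(u_j)>0$.
Let $w_\eps$ be her menu at $u[\eps]$, and pass to a subsequence along which $w_\eps(C)$ tends to some $\omega$.
Her functions $w^*$ and $V^-$ at $u[\eps]$ converge to those at $u$, so \eqref{eq:faces} gives $\omega\,u_j(G)\ge V^-(u_j)$.

Add a new private good to her support, and let $\Omega$ be the open set of reports $v$ with this support such that $\omega\,v(G)>V^-(v)$.
By genericity, only one subset of $\supp(u_j)$ attains $V^-(u_j)$.
Slightly raising the value of a good in $C$ outside this subset shows that $u_j$ is a limit of reports in $\Omega$.

We show that for every $v\in\Omega$, agent $j$ is full in some MNW allocation of $\bar u^v$.
Otherwise, there is a small ball $O$, with closure inside $\Omega$, on whose closure $\bar u^v$ is generic and has the same MNW allocation $\bar B$, in which $j$ is not full.
For small $\eps$ in the sequence and all $v\in O$, agent $j$ is full at $u^v[\eps]$ by \eqref{eq:faces}.
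For all small $\eps$ and almost all $v\in O$, she receives $\bar B_j$ at $\bar u^v[\eps]$ by the inductive hypothesis.
Now consider $\bar u^v[\eps,x]$, which has level $L$.
For small $\eps$ and $x$, agent $j$ is not full under $\varphi$ by (M4), nor is she full under MNW.
By Claim~\ref{cl:full}, she receives her MNW bundle whenever this profile is generic.
Thus \eqref{eq:newgood} yields \eqref{eq:threshold} for the pair $(\bar u,\bar B_j)$, with $c=1/u_i(\bar B_i)$.
Claim~\ref{cl:probe} now says that $j$ is full in $\bar B$, a contradiction.

Letting $v$ tend to $u_j$, we conclude that $j$ is full in $B(\bar u)$.
The withdrawal of $i$ does not affect $M_j(X)$ when $g\in X$.
Hence we also obtain $w^*(C)>0$ and
\begin{align} \label{eq:withg}
w^*(X)v(X)\le w^*(C)v(G)\qquad\text{for all $v\in\Omega$ and all $X\ni g$.}
\end{align}
Suppose that there is a good $h\in C\setminus\{g\}$ and that $j$ is not full in $B(u)$.
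The latter gives $V^-(u_j)>w^*(C)u_j(G)$, so $\omega>w^*(C)$.
Start from any $v\in\Omega$, and continuously move value from $h$ to $g$.
The total $v(G)$ is constant, and bundles without $g$ do not gain value.
As long as $v\in\Omega$, bundles with $g$ obey \eqref{eq:withg}, whose right-hand side is a constant below $\omega\,v(G)$.
Therefore $v$ stays in $\Omega$ until $v(h)$ reaches $0$.
In the limit, \eqref{eq:withg} gives $w^*(C\setminus\{h\})\le w^*(C)$.
This is impossible, because $w^*(C)>0$ and another agent values $h$.
\end{proof}

\begin{claim} \label{cl:leaves}
Let $g$ be misplaced in a generic profile $u$ of level $L$.
\begin{enumerate}[label=(\arabic*)]
\item After perturbing the claimant's report and giving her new private goods, $g$ is still misplaced with the same claimant, and its holder is a leaf who receives $g$ under MNW if the claimant withdraws from $g$.
In particular, if only two agents value $g$, then its holder at $u$ is a leaf.
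\item The claimant of $g$ is a leaf.
\end{enumerate}
\end{claim}

\begin{proof}
For (1), let the claimant $i$ lower her value for $g$ slightly and add a private good of small value, and call the new profile $u$ again.
By (M1), she does not receive $g$ at $u[\eps]$ for any small $\eps$, although MNW gives it to her.
Along some sequence $\eps\to0$, the holder is the same agent $j$, and $j$ is full by Claim~\ref{cl:full}.
Since $j$ is not full in $B(u)$, Claim~\ref{cl:holder} shows that she is a leaf and receives $g$ in $B(\bar u)$.
Hence $u[\eps]$ is as required for small $\eps$ in the sequence.

For (2), we call the holder $i$ and the claimant $j$, in order to match Claim~\ref{cl:probe}.
By (1), we may assume that $i$ is a leaf and that $j$ has a private good.
Agent $i$ also has a private good, as $B_i(u)$ is nonempty and omits $g$.
After raising $u_i(g)$ slightly, we may assume by (M1) that $i$ receives $g$ at $u[\eps]$ for all small $\eps$.
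Let $C$, $w^*$, $V^-$, and $w_\eps$ refer to $j$ as before, and put $\omega:=V^-(u_j)/u_j(G)$.
Agent $j$ is full in $B(u)$ but not in $\varphi(u[\eps])$, so \eqref{eq:faces} gives
\[
\limsup_{\eps\to0}w_\eps(C)\le\omega<w^*(C).
\]

Suppose that there is a good $h\in C\setminus\{g\}$.
Starting from $v=u_j$, continuously move value from $h$ to $g$.
The ratio $V^-(v)/v(G)$ goes from $\omega$ to at least $w^*(C\setminus\{h\})>w^*(C)$, while bundles without $g$ contribute at most $\omega$ to it.
Hence there is a small ball $O$ of reports on whose closure
\[
\omega\,v(G)<V^-(v)<w^*(C)v(G)
\]
and $V^-(v)$ is attained by a single subset $X$ of the support, with $g\in X$.
For small $\eps$ and all $v\in O$, agent $j$ receives $X$ at $u^v[\eps]$, by \eqref{eq:faces} and (M3).
On the other hand, she is full under MNW at $u^v[\eps]$, and hence also at $\bar u^v[\eps]$.
By the inductive hypothesis, she is full in $\varphi(\bar u^v[\eps])$ for almost all $v\in O$.
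To contradict Claim~\ref{cl:probe}, it remains to verify \eqref{eq:threshold} for the pair $(u,X)$.

Take $v\in O$ with $u^v$ generic, and let $v'$ arise from $v$ by withdrawing from a good in $C\setminus X$.
The profile $u^{v'}[\eps,x]$ has level $L$.
In it, only $i$ and $j$ value $f$, and neither is a leaf.
By (1), $f$ is not misplaced whenever this profile is generic.
The allocation $B(u^{v'})$ gives $X$ to $j$ and gives $i$ her private goods.
Thus \eqref{eq:newgood} shows that \eqref{eq:threshold} holds at $u^{v'}[\eps,x]$, with $Y=X$ and $c=1/u_i(G\setminus\{g\})$.
By (M4), agent $j$ does not receive the withdrawn good at $u^v[\eps,x]$.
Since $v(X)=v'(X)$, (M1) and (M2) show that \eqref{eq:threshold} holds at $u^v[\eps,x]$ as well.
\end{proof}

We now complete the inductive step.
Suppose that $g$ is misplaced in a generic profile of level $L$.
By Claim~\ref{cl:leaves}, we may assume that its claimant $i$ and its holder $j$ are leaves with private goods, and that MNW gives $g$ to $j$ if $i$ withdraws.
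If no third agent values $g$, then the profile is a duel won by the agent with the smaller stake, contrary to Lemma~\ref{lem:duel}.
We have therefore shown that
\begin{align} \label{eq:two}
\text{in a generic profile of level $L$, no good valued by exactly two agents is misplaced.}
\end{align}

Assume from now on that a third agent values $g$, and fix the reports of the agents in $R:=N\setminus\{i,j\}$.
Removing $g$ divides the largest product of their utilities by $e^t$ for some $t\in(0,\infty)$.
A \emph{leaf report} of $i$ or $j$ is one that values $g$, some private goods, and nothing else; new private goods are always chosen fresh.
When both agents make leaf reports, MNW gives $g$ to $i$, to $j$, or to an agent in $R$ according to whether $i$'s stake, $j$'s stake, or $t$ is largest.
Claim~\ref{cl:holder} has two consequences for such a generic profile $u$, in which $j$ has stake $a$.

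\begin{enumerate}[label=(P\arabic*)]
\item If $a<t$, then $j$'s price for $g$ at $u[\eps]$ is at least $a$ for all small $\eps$.
Otherwise, she would be full along a sequence $\eps\to0$, although she does not receive $g$ in $B(\bar u)$.
\item If $a>t$ and $i$'s stake lies strictly between $a$ and her price for $g$, then $j$'s price for $g$ at $u[\eps]$ is at most $a$ for all small $\eps$.
Indeed, $g$ is misplaced at $u[\eps]$, so its holder is full.
An agent who is the holder along a sequence $\eps\to0$ receives $g$ in $B(\bar u)$, and must therefore be $j$.
\end{enumerate}

In the profile at hand, $j$ has a stake $a_0>t$, and $i$'s price for $g$ exceeds $a_0$.
Our plan is to lower $j$'s stake below $t$ while keeping this price too high.
Let $K:=a_0+1$, and fix $\beta>0$ with $e^{2\beta}-1<e^{-K}/4$.

Suppose that $j$ has a generic leaf report with stake $a\in(t,a_0]$, against which $i$'s price for $g$ exceeds $a$.
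By (P2), there is a leaf report $u_i$ with a stake $x\in(a,K)$ against which $j$'s price for $g$ is at most $a$.
We may choose it so that one private good $f$ carries at least half of the private value, and thus $u_i(f)\ge e^{-K}u_i(G)/2$.
Take $a_1\in(a,x)$ and $b\in(\beta,2\beta)$.
Let $u_j'$ be a generic report of $j$ that values some private goods at a total of $p>0$, the good $g$ at $(e^{a_1}-1)p$, and the good $f$ at $(e^b-1)p$.
Its stake $a'$ in $g$ satisfies $e^{a'}-1=e^{-b}(e^{a_1}-1)$.
Put $\mu:=\max\{a',t\}<a_1$.
We claim that the prices of $i$ against $u_j'$ satisfy
\begin{align} \label{eq:slide}
\pi(g)\ge\mu+x-a_1.
\end{align}

First, if $i$ values only $f$ and a private good, then the profile has level $L$.
By \eqref{eq:two},
\[
\pi(f)=-\log w_i^*(\{f\})=\mu+b-a_1<b.
\]
Next, suppose that \eqref{eq:slide} fails, so that $\pi(g)<K$.
Let $i$ make a generic report that values $g$, $f$, and a private good of very small value, with a stake in $f$ slightly above $b$.
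By the choice of $\beta$, she receives $g$.
If $j$ received $f$, then by (M1) and (M2), she would still receive it after withdrawing from $g$ and raising her value for $f$ slightly.
The resulting profile has level $L$, and MNW gives $f$ to $i$, whose stake in it is larger.
This contradicts \eqref{eq:two}.
Hence $i$ receives both goods, and letting her stake in $f$ tend to $b$ yields
\[
\pi(fg)\le\pi(g)+b<\pi(f)+x.
\]
Finally, let $i$ report $u_i$.
Her stake in $f$ is at least $e^{-K}/2>b$ and her stake in $g$ is $x$, so she receives both $f$ and $g$.
Agent $j$ is then left with her private goods.
But this bundle is not optimal for $j$, because her price for $g$ is at most $a<a_1$.
This proves \eqref{eq:slide}.

Choose $a_1$ so close to $a$ that $e^{a'}-1\le e^{-\beta}(e^a-1)$.
Once $i$ stops valuing $f$, the report $u_j'$ is a leaf report with stake $a'$, and $a'\ne t$ by genericity.
If $a'>t$, then \eqref{eq:slide} allows us to repeat the construction starting from $u_j'$.
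After finitely many rounds, we reach a report $u_j'$ with $a'<t$.
Let $\eta:=x-a_1>0$ in this last round.
Adding to $u_j'$ a private good of small value $\eps$ only decreases $a_1$ and $b$ slightly.
By \eqref{eq:slide}, $i$'s price for $g$ is therefore at least $t+\eta$ for all small $\eps$.

By (P1), applied with a stake of $j$ in $(a',t)$, agent $i$ has a generic leaf report with a stake in $(t,t+\eta)$ against which $j$'s price for $g$ exceeds $a'$.
Let $i$ make this report, and let $j$ report $u_j'$ with the extra good of value $\eps$.
Then neither $i$ nor $j$ receives $g$, whereas MNW gives it to $i$.
Along some sequence $\eps\to0$, the holder of $g$ is the same agent in $R$, and she is full by Claim~\ref{cl:full}.
Apply Claim~\ref{cl:holder} with $j$ as the withdrawing agent.
It shows that MNW gives $g$ to this holder once $j$ withdraws from $g$.
This is a contradiction, since $i$'s stake exceeds $t$.
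The inductive step is complete, and (i) follows.

For (ii), let $u$ be generic.
Now that (i) holds at every level, the first paragraph of the proof of Claim~\ref{cl:full} applies to every support, and shows that $V(u_i)=V^*(u_i)$.
With $X=\varphi_i(u)=B_i(u)$, Lemma~\ref{lem:menu} gives
\[
\delta_i(u)\,u_i(X)=\lambda\,V^*(u_i)=\lambda\,w_i^*(X)\,u_i(X),
\]
where $\lambda\in(0,1]$ depends only on $i$ and $u_{-i}$.
Dividing by $u_i(X)>0$ finishes the proof.
\end{proof}

\end{document}
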